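# Optimal deep CNNs are exponentially sensitive to frequencies they have never seen

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional neural networks (CNNs) trained on high pass filtered images have been observed to remain sensitive to the frequencies that were removed. With full-size kernels, weight decay eliminates this sensitivity at every minimizer of the objective. We show that with \(3\times3\) kernels the opposite happens. Take any bounded image distribution and any labels, perturb both slightly at random, and filter the images. Then for weight decay up to an inverse polynomial, every near-optimal wide ReLU CNN whose receptive field is a fraction of the image has sensitivity to the missing frequencies that is exponential in depth. For pixelwise prediction we determine the mean response at every frequency up to polynomial factors. It is given by the Christoffel function of the pass band, whatever the images and labels.

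## 1 Introduction

Weight decay is expected to remove whatever a network does not need in order to fit its data. Godfrey et al. [God+22] used this principle to explain the frequency sensitivity of CNNs. A linear CNN with full-size kernels decouples across frequencies, and weight decay shrinks its response most where the images have least power. One of their observations does not fit this picture. Networks trained on high pass filtered images stay sensitive to the lowest frequencies, and several of the sensitivity curves *rise* from the filter cutoff towards frequency zero. They suggest nonlinearities, small kernels and pooling as causes, and leave the analysis open [God+22, §5.3].

In this work we ask how sensitive an *optimal* CNN is forced to be at a frequency absent from its data. The answer comes from two facts.

First, a filter of radius \(L\) that is bounded on the pass band can be as large as \(e^{cL}\) in the stop band. Such filters are useful, because they recover information about pixels outside their own support.

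Second, depth makes them cheap. In a bias-free network with \(L\) convolutional layers and a readout, rescaling the weights \(w\) gives
\[
f\mapsto cf,\qquad |w|^2\mapsto c^{2/(L+1)}|w|^2. \tag{1.1}
\]
An exponential gain therefore costs only a constant factor in the penalty.

Theorem 4.1 shows that for generic labels *every* near-minimizer takes this opportunity. It assumes nothing about the structure of the learned network. When the filter removes the lowest quarter of the frequencies, roughly as in the CIFAR10 experiments of [God+22], sensitivity to a uniform change of brightness is at least
\[
(17+12\sqrt2)^L/\mathrm{poly}(n)
\]
for \(n\times n\) images and a dense or pooled readout. For pixelwise prediction we find the exact exponent of the mean response along the frequency axes. It vanishes at the cutoff and increases towards frequency zero.

We also show that:

- the effect disappears with full-size kernels, and for linear networks with a dense readout;
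- shallow networks with the same receptive field and inverse polynomial weight decay have only polynomial sensitivity;
- for some labels the effect occurs with two channels, and for all weight decay up to a constant factor of the value at which the network collapses.

## 2 Related work

**CNN sensitivity to Fourier components**: Dependence of frequency sensitivity on the training data is documented in [Yin+19] and derived for linear, full-kernel networks in [God+22]. [Car+20] uses the uncertainty principle to argue that local kernels spread a predictor's energy into high frequencies. Our result also rests on locality, but concerns how large the response must be where there is no data.

**Representation cost of CNNs**: Linear CNNs are treated in [Gun+18; DKS21; JRG22], the last two including small kernels. Very deep nonlinear CNNs are treated in [WJ24]. The scaling (1.1) is standard in this literature. We need only upper bounds on representation cost, one of which uses the integral representation of [Sav+19].

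**Gradients off the data subspace**: The closest results are [MYV23] and [RW26]. The first proves that two-layer networks trained on data in a subspace have large gradients orthogonal to it. The second extends this to deep networks, including CNNs whose first-layer patches lie in a subspace. In both, the gradient is left over from initialization and weight decay reduces it. [HXS24] studies two-layer networks at convergence, with small nonzero variance off the subspace. Here the images may lie exactly in a subspace while their patches have full rank. The gradient is forced by the regularized objective itself, and it is exponentially large. This is a conflict between accuracy and robustness in the spirit of [Tsi+19], caused by the architecture.

**Polynomial extrapolation**: Large responses in unconstrained bands are a known failure mode of filter design [RKS74]. The underlying exponential estimates are classical; see [Sle78; ST92], and [PTK11] for a related accuracy–stability trade-off. Lemma 3.4 is a discrete version of them. Our contribution is to show that they govern the minimizers of a regularized nonlinear learning problem. We express genericity through smoothed analysis [ST04].

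## 3 Local CNNs in frequency space

Images are real arrays indexed by \((\mathbb Z/n)^2\), where \(4\mid n\). Frequencies are points \(\omega\in(\frac{2\pi}{n}\mathbb Z)^2\) modulo \(2\pi\), represented in \((-\pi,\pi]^2\). We set
\[
e_\omega(t)=e^{i\omega\cdot t}/n,\qquad \hat v(\omega)=v\cdot e_\omega,\qquad B_r=\{-r,\dots,r\}^2 .
\]
A dot denotes bilinear contraction of vectors or tensors, and \(|\cdot|\) is the Euclidean norm. We reserve \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) for \(L^2\) of the data distribution.

Our networks have \(L\) convolutional layers with \(3\times3\) kernels, circular padding, stride one, biases and ReLU activations. The numbers of hidden channels are arbitrary. Throughout,
\[
\log n\le L\le n/8 .
\]
The last activations \(h_{c,t}\) are passed to one of three readouts:
\[
\textbf{dense: }\sum_{c,t}u_{c,t}h_{c,t},\qquad
\textbf{pooled: }\frac1{n^2}\sum_{c,t}u_ch_{c,t},\qquad
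\textbf{pixel: }\sum_cu_ch_{c,0}.
\]
The first is the readout of [God+22], and the last is one output pixel of a fully convolutional network. We write \(w\) for the vector of all parameters and \(f=f_w\) for the function computed.

Fix a cutoff \(0<\kappa\le\pi/2\), and let \(\Omega=\{\omega:|\omega|_\infty<\kappa\}\) be the **stop band**. Let \(K\) be a Fourier multiplier whose symbol \(k\) is even, takes values in \([0,1]\), and equals \(1\) outside \(\Omega\). We call \(K\) **ideal** if \(k=0\) on \(\Omega\). The input is
\[
x=K(z+\sigma\xi),
\]
where \(z\) is a bounded random image, \(\sigma>0\), and \(\xi\) is independent standard Gaussian pixel noise. The noise is added before filtering, so for an ideal filter the data contain nothing in \(\Omega\).

Given a real label \(y\in L^2\) and \(\lambda>0\), the objective is
\[
J_y(w)=\|y-f_w(x)\|^2+\lambda|w|^2. \tag{3.1}
\]
A **\(\delta\)-minimizer** is a network whose objective is within \(\delta\) of the infimum over all widths. As in [God+22], frequency sensitivity is
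\[
S_f(\omega)=E|\partial_\omega f(x)|,\qquad \partial_\omega f=\nabla f\cdot e_\omega .
\]
It is at least the magnitude of the **mean response** \(E\,\partial_\omega f(x)\).

We first record two elementary obstructions to large sensitivity. All proofs are in Appendix A.

**Lemma 3.1.** *Suppose the architecture is changed so that either the first layer has \(n\times n\) kernels, or the network is linear and bias-free with a dense readout. If \(k(\omega)=0\), then every minimizer of (3.1), at any fixed widths, has \(S_f(\omega)=0\).*

**Lemma 3.2.** *A network with \(D\) convolutional layers and \(d\times d\) kernels has Lipschitz constant at most \(\big(d^2|w|^2/(D+1)\big)^{(D+1)/2}\).*

The following quantity measures how large a local filter can be at \(\omega\) while remaining small on the data.

**Definition 3.3.** For \(1\le r\le n/4\), let
\[
M_r(\omega)=\max\{|\hat v(\omega)|: v\text{ real and supported in }B_r,\ |Kv|\le1\}.
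\]

It is finite by Lemma A.1. Its inverse square is the *Christoffel function* of the weight \(k^2\) for these filters. For \(|\theta|\le\kappa\), define
\[
g(\theta)=2\operatorname{arccosh}\frac{\cos(\theta/2)}{\cos(\kappa/2)} .
\]
This is the Green function of the complement of \([-1,\cos\kappa]\), evaluated at \(\cos\theta\).

**Lemma 3.4.**

1. *For every \(\omega\), we have \(1/n\le M_r(\omega)\le1/k(\omega)\).*
2. *If \(k\le\eta\) on \(\Omega\) and \(\omega\in\Omega\), then \(M_r(\omega)\ge\frac1{4n}\min\{e^{r(\kappa-|\omega|_\infty)},1/\eta\}\).*
3. *If \(K\) is ideal and \((\theta,0)\in\Omega\), then \(M_r(\theta,0)\ge e^{rg(\theta)}/(2n)\). If also \(n\ge101r^2\), then \(M_r(\theta,0)\le2e^{rg(\theta)}\).*

## 4 Regularized CNN optimization problems with a stop band

Some genericity is needed, since a label such as the central pixel of \(x\) is fit exactly by a cheap, robust network. Let \(\mathcal F\subset L^2\) be the finite-dimensional space of polynomials of degree at most three in the entries of \(z\) and \(\xi\). Given an arbitrary label \(y_0\), put
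\[
y=y_0+\beta G,
\]
where \(G\) is a standard Gaussian vector of the Euclidean space \(\mathcal F\). It is drawn once, before training. Since \(\dim\mathcal F\le(2n^2+1)^3\), the theorem below allows perturbations smaller than any given inverse power of \(n\).

**Theorem 4.1.** *For each \(a\ge1\) there is a constant \(C\) with the following property. Suppose \(n\ge C\) and*
\[
|z|\le n^a\ \text{a.s.},\qquad \|y_0\|\le n^a,\qquad \sigma,\beta\in[n^{-a},1],\qquad e^{-n}\le\lambda\le n^{-C}.
\]
*Then with probability at least \(1-1/n\) over \(G\), every \(n^{-C}\)-minimizer \(f\) satisfies the following at every frequency \(\omega\).*

1. *For the dense or pooled readout,*
\[
S_f(\omega)\ge n^{-C}M_{2L}(\omega).
\]
2. *For the pixel readout,*
\[
n^{-C}M_L(\omega)\le|E\,\partial_\omega f(x)|\le n^{C}M_L(\omega).
\]

Combining this with Lemma 3.4 gives explicit rates. They are informative when \(L\gg\log n\).

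**Corollary 4.2.** *Suppose in addition that \(K\) is ideal. For the dense or pooled readout, and frequencies in \(\Omega\),*
\[
S_f(\omega)\ge n^{-O(1)}e^{2L(\kappa-|\omega|_\infty)},\qquad S_f(\theta,0)\ge n^{-O(1)}e^{2Lg(\theta)} .
\]
*For the pixel readout, the mean response is at most \(n^{O(1)}\) in magnitude outside \(\Omega\). If \(n\ge101L^2\) and \((\theta,0)\in\Omega\), then*
\[
\frac1L\log\big|E\,\partial_{(\theta,0)}f(x)\big|=g(\theta)+O\Big(\frac{\log n}{L}\Big).
\]

For \(\kappa=\pi/2\) we have \(e^{g(0)}=3+2\sqrt2\), whose square is the constant in the introduction.

**Remarks 4.3.** The minima at fixed width decrease to the infimum over all widths. Hence the theorem applies to the exact global minimizers at every sufficiently large width.

Depth is essential. One layer with kernel size \(2L+1\) has the same receptive field, but by Lemma 3.2 its near-minimizers have sensitivity at most \(n^{O(1)}/\lambda\).

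Exact zeros in the spectrum are not essential. If \(k=\eta\) on \(\Omega\) and \(\eta\ge e^{-L\kappa}\), then \(M_L(0)\) lies between \(1/(4n\eta)\) and \(1/\eta\). Up to polynomial factors, the mean response at zero is then *inversely* proportional to the amplitude that the filter lets through.

The proof has three steps. Gaussian integration by parts gives a unit vector \(\psi\in L^2\) such that any network correlated with \(\psi\) is very sensitive at \(\omega\). By (1.1), some cheap network is correlated with \(\psi\). Finally, a convexity argument in the *label* shows that, for most labels, all near-minimizers are correlated with \(\psi\) too.

### 4.1 Gaussian images: no label perturbation

In this subsection \(z=0\), \(\sigma=1\), the filter is ideal, and the readout is the pixel readout. We can then describe the mean response for every label. Let \(v_{\rm LS}\) minimize \(\|y-v\cdot x\|\) over filters supported in \(B_L\).

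**Proposition 4.4.** *There is an absolute constant \(C_0\) such that, whenever \(\|y\|\le1\) and \(\delta\le1\), every \(\delta\)-minimizer satisfies*
\[
\big|E\,\partial_\omega f(x)-\hat v_{\rm LS}(\omega)\big|\le(C_0\lambda L^3+\delta)^{1/2}M_L(\omega)\quad\text{for all }\omega .
\]
*Moreover, there is a pixel \(s\) such that for the label \(y=x_s\), if \(C_0\lambda L^3+\delta\le1/(4n^2)\), then every \(\delta\)-minimizer has \(S_f(0)\ge M_L(0)/(2n)\).*

Thus the mean response of the regularized nonlinear network follows the *unregularized* least squares filter. Even the task of copying one pixel can force exponential sensitivity.

For a suitable label, the range of weight decay can be made optimal.

**Proposition 4.5.** *There are an absolute constant \(c>0\) and a linear label with \(\|y\|=1\) such that, at any fixed widths of at least two channels, every minimizer with \(\lambda\le c/L\) satisfies*
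\[
\sum_{\omega\in\Omega}S_f(\omega)^2\ge\frac{M_L(0)^2-9}{4}.
\]
*If instead \(\lambda\ge36/(L+1)\), every minimizer is \(2^{-(L+1)}\)-Lipschitz.*

## 5 Comparison with experiments

We have run no new experiments, but the results bear on those of [God+22] in two ways.

First, their hypotheses I and II say that sensitivity follows the spectrum of the data, and does so more closely with depth. Theorem 4.1 shows that this does not extend to optimal small-kernel networks in general. For the pixel readout, the mean response is largest where the data have no power, and the discrepancy grows with depth. The profile \(g\) has the same qualitative shape as the low-frequency arm of their U-shaped curves. We do not claim a quantitative explanation of those curves, since the networks involved downsample and have receptive fields covering the image.

Second, their ConvActually models have full-size kernels. By Lemma 3.1, nonlinearity cannot make a minimizer of that architecture sensitive to an absent frequency. The sensitivity those models retain must have another source, such as incomplete optimization or preprocessing applied after the filter.

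## 6 Limitations and open questions

Our results concern near-minimizers of the population squared loss. We do not show that gradient descent finds them. The relevant directions have exponentially small variance, so slow optimization may be what protects networks in practice. A small amount of noise added *after* filtering would also change the problem.

Theorem 4.1 allows unrestricted width, and for dense and pooled readouts its proof uses very wide comparison networks. We have not optimized \(C\). Finite-sample bounds, cross entropy and strided layers are not treated.

Two exponents remain open: that of \(M_L(\omega)\) away from the frequency axes, and the optimal one for dense and pooled readouts, where we prove only a lower bound.

## References

[Car+20] J. O. Caro, Y. Ju, R. Pyle, S. Dey, W. Brendel, F. Anselmi, A. Patel. Local convolutions cause an implicit bias towards high frequency adversarial examples. arXiv:2006.11440.

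[DKS21] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

[God+22] C. Godfrey, E. Bishoff, M. Mckay, D. Brown, G. Jorgenson, H. Kvinge, E. Byler. Testing predictions of representation cost theory with CNNs. arXiv:2210.01257.

[Gun+18] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.

[HXS24] R. Haldar, Y. Xing, Q. Song. Effect of ambient-intrinsic dimension gap on adversarial vulnerability. arXiv:2403.03967.

[JRG22] M. Jagadeesan, I. Razenshteyn, S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. COLT, 2022.

[MYV23] O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783.

[PTK11] R. Platte, L. N. Trefethen, A. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Review 53, 2011.

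[RKS74] L. Rabiner, J. Kaiser, R. Schafer. Some considerations in the design of multiband finite-impulse-response digital filters. IEEE Trans. ASSP 22, 1974.

[RW26] E. Rabinovich, Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210.

[Sav+19] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.

[Sle78] D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. Bell Syst. Tech. J. 57, 1978.

[ST92] H. Stahl, V. Totik. *General Orthogonal Polynomials*. Cambridge University Press, 1992.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM 51, 2004.

[Tsi+19] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.

[WJ24] Y. Wen, A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. arXiv:2402.08010.

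[Yin+19] D. Yin, R. Gontijo Lopes, J. Shlens, E. Cubuk, J. Gilmer. A Fourier perspective on model robustness in computer vision. NeurIPS, 2019.

## A Proofs

### A.1 Proofs of Lemmas 3.1, 3.2 and 3.4

*Proof of Lemma 3.1.* In the first case, remove the frequencies \(\pm\omega\) from each first-layer kernel. In the second, remove them from each readout array \(u_{c,\cdot}\). This orthogonal projection preserves the predictions on the data, and it strictly decreases \(|w|\) unless it changes nothing. So at a minimizer those components vanish. Then \(f\) is constant along the real and imaginary parts of \(e_\omega\). ∎

*Proof of Lemma 3.2.* A convolution with kernel tensor \(w^l\) is a sum of \(d^2\) shifted matrix multiplications. By Cauchy–Schwarz its operator norm is at most \(d|w^l|\). Each readout has norm at most \(|u|\). Multiply these bounds and apply the arithmetic-geometric mean inequality. ∎

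Let \(\mathcal A_1\) be the space of real vectors supported in \(B_L\). Let \(\mathcal A_3\) be the space of real symmetric 3-tensors supported on triples of pixels lying in a common translate of \(B_L\). On tensors, \(K\) and the Fourier transform act in every index.

**Lemma A.1.** *If \(v\) is supported in \(B_r\), with \(1\le r\le n/4\), then \(|v|\le n\,11^{2r}|Kv|\). If \(A\in\mathcal A_3\), then \(|A|\le n^3\,11^{16L}|KA|\).*

*Proof.* Let \(I\) be the set of one-dimensional grid frequencies in \([\pi/2,3\pi/2]\). We claim that every trigonometric polynomial \(q\) of degree at most \(r\) satisfies
\[
\sup|q|\le11^{2r}\max_I|q|. \tag{A.1}
\]
Interpolate at the nodes \(\pi/2+j\Delta\in I\), for \(0\le j\le2r\), where \(\Delta=\frac{2\pi}n\lfloor\frac n{4r}\rfloor\ge\frac\pi{4r}\). Since \(\sin(t/2)\ge t/\pi\) on \([0,\pi]\), the moduli of the Lagrange basis functions sum to at most
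\[
\sum_j\prod_{i\ne j}\frac{\pi}{|i-j|\Delta}=\frac{(2\pi/\Delta)^{2r}}{(2r)!}\le(4e)^{2r}.
\]
This proves (A.1). Applying it to the first coordinate of \(\hat v\) gives \(\max|\hat v|\le11^{2r}|Kv|\), and Parseval's identity gives the first assertion.

For the second, fix frequencies \(\zeta\) and \(\nu''\). By locality, \(\nu\mapsto\hat A(\nu,\zeta-\nu,\nu'')\) has degree at most \(2L\) in each coordinate. On the product set \(\{\nu_1\in I,\ \zeta_2-\nu_2\in I\}\), both \(\nu\) and \(\zeta-\nu\) lie outside \(\Omega\). So at the cost of a factor \(11^{8L}\) we may move the first two arguments outside \(\Omega\), keeping the third fixed. Doing the same with the first and third arguments gives \(\max|\hat A|\le11^{16L}|KA|\). Apply Parseval's identity again. ∎

*Proof of Lemma 3.4.* For (1), test with the unit impulse \(\delta_0\), and note that \(k(\omega)|\hat v(\omega)|\le|Kv|\).

For the other lower bounds, let \(T_j\) be the Chebyshev polynomial and put
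\[
q_\kappa(\theta)=T_{2r}\Big(\frac{\cos(\theta/2)}{\cos(\kappa/2)}\Big).
\]
This is a real, even trigonometric polynomial of degree \(r\). It is bounded by \(1\) for \(\kappa\le|\theta|\le\pi\), equals \(\cosh(rg(\theta))\) for \(|\theta|\le\kappa\), and is largest at \(0\). Since \(g(0)=2\int_0^{\kappa/2}\sec t\,dt\ge\kappa\), we have \(q_\kappa(0)\ge e^{r\kappa}/2\).

For (2), let \(q=q_{\kappa'}\) with \(\kappa'=\kappa-|\omega|_\infty\). Take the complex filter with \(\hat v(\nu)=q(\nu_1-\omega_1)q(\nu_2-\omega_2)\). Outside \(\Omega\), one of the two factors is bounded by \(1\), so
\[
|Kv|\le n\max\{q(0),\eta q(0)^2\}.
\]
Either the real or the imaginary part of \(v\) has transform of modulus at least \(q(0)^2/2\) at \(\omega\). This proves (2).

For the lower bound in (3), take \(\hat v(\nu)=q_\kappa(\nu_1)q_\kappa(\nu_2)\). Then \(|Kv|\le nq_\kappa(0)\) and \(\hat v(\theta,0)=q_\kappa(\theta)q_\kappa(0)\).

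For the upper bound, let \(|Kv|\le1\) and write \(|\hat v(\theta,0)|^2=Q(\cos\theta)\), where \(\deg Q\le2r\). Let \(Q_{\max}\) be the maximum of \(Q\) on \([-1,\cos\kappa]\). This interval has length at least \(1\), so Markov's inequality gives \(|Q'|\le8r^2Q_{\max}\) there. Each point of it is within \(2\pi/n\) of a point of it where \(Q\le1\). Hence
\[
Q_{\max}\le1+16\pi r^2Q_{\max}/n,
\]
and \(Q_{\max}\le2\). The extremal growth property of Chebyshev polynomials outside an interval now gives \(Q(\cos\theta)\le2\cosh(2rg(\theta))\). ∎

### A.2 Gaussian integration by parts

Every network is a sum of Lipschitz functions of the patches \(x|_{t+B_L}\). For the pixel readout only \(t=0\) occurs. By Lemma A.1, each patch of \(K\xi\) is a nondegenerate Gaussian vector. It follows that \(f\) is almost surely differentiable at \(x\), and that
\[
\bar f(u)=Ef(x+u)
\]
is smooth on the whole image space.

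Put \(p=1\) for the pixel readout and \(p=3\) for the other two. By locality,
\[
A_f:=\nabla^p\bar f(0)\in\mathcal A_p .
\]
Let \(H_j(\xi)=\nabla_b^j\,e^{b\cdot\xi-|b|^2/2}\big|_{b=0}\) be the Hermite tensors. Recall that \(\|T\cdot H_j(\xi)\|^2=j!\,|T|^2\) for symmetric \(T\). Shifting the Gaussian variable gives
\[
\bar f(u+\sigma Kb)=E\big[f(x+u)e^{b\cdot\xi-|b|^2/2}\big].
\]
Differentiating in \(b\), we obtain
\[
\sigma^jK\nabla^j\bar f(u)=E[f(x+u)H_j(\xi)]. \tag{A.2}
\]

### A.3 Local polynomials are cheap

From here on, constants in \(n^{O(1)}\) depend only on \(a\). In statements involving \(a\), we take \(n\) sufficiently large.

**Lemma A.2.**

1. *For \(v\in\mathcal A_1\), some network with the pixel readout computes \(v\cdot x\) and has \(|w|^2\le O(L^3)\,|v|^{2/(L+1)}\), with an absolute implied constant.*
2. *Assume \(|z|\le n^a\) and \(\sigma\le1\). For translation-invariant \(A\in\mathcal A_3\), and either the dense or the pooled readout, some network satisfies*
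\[
\|f-A\cdot x^{\otimes3}\|\le e^{-n^2}|A|,\qquad |w|^2\le n^{O(1)}|A|^{2/(L+1)} .
\]

*Proof.* Our networks will have a bias only in the first layer, so (1.1) applies to them. We may therefore assume \(|v|=1\) and \(|A|=1\).

For \(l<L\), let layer \(l\) hold at position \(t\) the values \(\mathrm{ReLU}(\pm x_{t+s})\) for \(s\in B_l\), together with the constant \(1\). Each channel needs a single parameter equal to \(\pm1\), so these layers cost \(O(L^3)\). A channel of layer \(L\) can now have any preactivation \(v\cdot x|_{t+B_L}+b\), at cost \(2|v|^2+b^2\). Two such channels prove (1).

For (2), share each monomial equally among the patches containing it. By translation invariance,
\[
A\cdot x^{\otimes3}=\frac1{n^2}\sum_t\sum_{s\in B_L^3}c_s\,x_{t+s_1}x_{t+s_2}x_{t+s_3},\qquad|c_s|\le n^2 .
\]
Now use the identities
\[
24\,x_1x_2x_3=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'(x_1+\epsilon x_2+\epsilon'x_3)^3,
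\]
\[
u^3=6\int_0^\infty b\,[\mathrm{ReLU}(u-b)-\mathrm{ReLU}(-u-b)]\,db .
\]
Truncate each integral at \(b_0=3(n^a+n^2)\). The error is at most \(|u|^3\), and it vanishes unless \(|\xi|>n^2\). That event has probability at most \(e^{-(n^2-n)^2/2}\), so the total \(L^2\) error is below \(e^{-n^2}/2\).

Replace the truncated integrals by Riemann sums fine enough to add an error of at most \(e^{-n^2}/2\). This gives a pooled network. Its readout coefficients \(u_c\) satisfy \(\sum_c|u_c|\le n^{O(1)}\), and its last-layer channels have incoming weight vectors \(w_c\) of norm \(n^{O(1)}\). Both bounds are independent of the mesh. Rescale each channel so that its incoming and outgoing weights have equal norm. The last two layers then cost \(2\sum_c|u_c||w_c|\le n^{O(1)}\).

A dense readout can use the weights \(u_c/n^2\), which costs less. ∎

### A.4 Near-minimizers for a random label

Placing two networks side by side adds their functions and adds their values of \(|w|^2\). Apart from the existence of the zero network, this is the only property of the architecture used in the next lemma.

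**Lemma A.3.** *Let \(R\ge2\) and \(\delta=R^{-15}\). Suppose \(\|y_0\|\le R\), \(\dim\mathcal F\le R\) and \(1/R\le\beta\le1\). Let \(\varphi,\psi\in\mathcal F\) be unit vectors with \(\langle\varphi,\psi\rangle\ge1/R\). Suppose that for each \(|t|\le R\) some network satisfies*
\[
\|f_w-t\varphi\|\le\delta,\qquad\lambda|w|^2\le\delta .
\]
*Then with probability at least \(1-14/R\), we have \(\|y\|\le R^2\), and every \(\delta\)-minimizer satisfies \(|\langle f,\psi\rangle|\ge R^{-3}\).*

*Proof.* Put \(V(y)=\inf_wJ_y(w)\) and
\[
U(y)=\|y\|^2-V(y)=\sup_w\big[2\langle y,f_w\rangle-\|f_w\|^2-\lambda|w|^2\big].
\]
The function \(U\) is convex, and \(0\le U(y)\le\|y\|^2\). With \(\epsilon=R^{-8}\), define
\[
D_1(y)=\frac{U(y+\epsilon\psi)-U(y-\epsilon\psi)}{4\epsilon},
\]
\[
D_2(y)=U(y+\epsilon\psi)+U(y-\epsilon\psi)-2U(y)\ge0 .
\]

*Step 1: all near-minimizers have nearly the same correlation with \(\psi\).* A \(\delta\)-minimizer satisfies \(U(y\pm\epsilon\psi)\ge U(y)-\delta\pm2\epsilon\langle f,\psi\rangle\). Therefore
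\[
|\langle f,\psi\rangle-D_1(y)|\le\frac{D_2(y)/2+\delta}{2\epsilon}. \tag{A.3}
\]
Let \(\rho=\epsilon/\beta\le R^{-7}\). Shifting the Gaussian density of \(G\) gives
\[
E_GD_2(y)=E_G\Big[U(y)\big(2e^{-\rho^2/2}\cosh(\rho\langle G,\psi\rangle)-2\big)\Big].
\]
The second factor has second moment \(4(\cosh\rho^2-1)\le4\rho^4\). Also \(E_G\|y\|^4\le(2R)^4\). By Cauchy–Schwarz, \(E_GD_2\le8R^{-12}\). So outside an event of probability \(8/R\) we have \(D_2(y)\le R^{-11}\), and the right side of (A.3) is at most \(R^{-3}\).

*Step 2: this correlation moves linearly along \(\varphi\).* Let \(\|u\|\le2R^2\) and \(|t|\le R\). In computing \(V(u)\) we may restrict to networks with \(\|u-f_w\|\le\|u\|\). Adding the network that approximates \(t\varphi\) shows that
\[
V(u+t\varphi)\le V(u)+4R^2\delta+\delta^2+\delta\le V(u)+5R^2\delta. \tag{A.4}
\]
Write \(y=y'+\beta\gamma\varphi\), where \(\gamma=\langle G,\varphi\rangle\) is standard normal and independent of \(y'\). Outside an event of probability \(16/R^4+1/R^2\le3/R\), we have \(\|y\|\le R^2\) and \(|\gamma|\le R\). Then (A.4) applies in both directions between \(y\pm\epsilon\psi\) and \(y'\pm\epsilon\psi\). Since
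\[
D_1(y)=\langle y,\psi\rangle-\frac{V(y+\epsilon\psi)-V(y-\epsilon\psi)}{4\epsilon},
\]
we get
\[
\big|D_1(y)-D_1(y')-\beta\gamma\langle\varphi,\psi\rangle\big|\le\frac{10R^2\delta}{4\epsilon}\le R^{-3}.
\]

*Step 3: anticoncentration.* Given \(y'\), the variable \(D_1(y')+\beta\gamma\langle\varphi,\psi\rangle\) is Gaussian with standard deviation at least \(R^{-2}\). Its modulus is therefore at least \(3R^{-3}\) outside an event of probability \(3/R\). Combining the three steps proves the lemma. ∎

### A.5 Proof of Theorem 4.1

Fix \(\omega\). We define a linear functional \(\Lambda\) on \(\mathcal A_p\). If \(p=1\), let \(\Lambda(A)=\hat A(\omega)\). If \(p=3\), let
\[
\Lambda(A)=\hat A(\omega,\omega',\omega''),\qquad\omega'=(\pi,\pi-\omega_2),\quad\omega''=(\pi-\omega_1,\pi).
\]
Both \(\omega'\) and \(\omega''\) lie outside \(\Omega\). The three frequencies sum to zero modulo \(2\pi\), so in this case \(\Lambda\) is translation invariant. Put
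\[
m=\max\{|\Lambda(A)|:A\in\mathcal A_p,\ |KA|\le1\}.
\]

*The size of \(m\).* If \(p=1\), then \(m=M_L(\omega)\). If \(p=3\), let \(v\) be supported in \(B_{2L}\) with \(|Kv|\le1\), and let \(A\) be the symmetrization of
\[
\sum_tv(\cdot-t)\otimes\delta_t\otimes\delta_t .
\]
Two pixels at \(\ell_\infty\) distance at most \(2L\) lie in a common patch, so \(A\in\mathcal A_3\). Moreover,
\[
|KA|\le n^2,\qquad\Lambda(A)=\tfrac13\big(\hat v(\omega)+\hat v(\omega')+\hat v(\omega'')\big).
\]
The last two transforms have modulus at most \(1\), so \(M_{2L}(\omega)\le3n^2m+2\). Taking \(v=\delta_0\) gives \(m\ge n^{-3}\). Hence
\[
m\ge\max\{n^{-3},\,M_{2L}(\omega)/(5n^3)\}. \tag{A.5}
\]

*The test functions.* By Lemma A.1, \(KA\cdot KA'\) is an inner product on \(\mathcal A_p\). Choose \(\alpha\) so that \(\operatorname{Re}(e^{i\alpha}\Lambda)\) has norm \(m\). There is a unique \(A^*\in\mathcal A_p\), with \(|KA^*|=1\), such that
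\[
\operatorname{Re}(e^{i\alpha}\Lambda(A))=m\,KA\cdot KA^*\quad\text{for all }A\in\mathcal A_p .
\]
When \(p=3\), uniqueness makes \(A^*\) translation invariant. Define
\[
\psi=\frac{KA^*\cdot H_p(\xi)}{\sqrt{p!}},\qquad
\varphi_0=A^*\cdot x^{\otimes p}=KA^*\cdot(z+\sigma\xi)^{\otimes p},\qquad
\varphi=\frac{\varphi_0}{\|\varphi_0\|}.
\]
Gaussian integration by parts gives \(\langle\varphi_0,\psi\rangle=\sqrt{p!}\,\sigma^p\), while \(|\varphi_0|\le|z+\sigma\xi|^p\). Thus \(\varphi\) and \(\psi\) are unit vectors of \(\mathcal F\), and
\[
\sigma^p\le\|\varphi_0\|\le n^{O(1)},\qquad\langle\varphi,\psi\rangle\ge n^{-O(1)} .
\]
For every network, (A.2) gives \(\sqrt{p!}\,\langle f,\psi\rangle=\sigma^pKA_f\cdot KA^*\). Consequently
\[
|\Lambda(A_f)|\ge m\,|\langle f,\psi\rangle|. \tag{A.6}
\]

*Applying Lemma A.3.* Choose \(R=n^{O(1)}\), independent of \(\omega\), so that \(R\ge14n^3\) and the hypotheses on \(y_0\), \(\mathcal F\), \(\beta\) and \(\langle\varphi,\psi\rangle\) hold. For \(|t|\le R\), Lemma A.1 bounds the coefficient tensor of \(t\varphi\):
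\[
\big|tA^*/\|\varphi_0\|\big|\le n^{O(1)}11^{16L}.
\]
By Lemma A.2, some network approximates \(t\varphi\) within \(e^{-n}\) and has \(|w|^2\le n^{O(1)}\). This is where depth is used: the factor \(11^{16L}\) contributes at most \(11^{32}\) to the cost.

So for \(C\) large enough, Lemma A.3 applies. Take a union bound over the \(n^2\) frequencies and use (A.6). With probability at least \(1-1/n\), we have \(\|y\|\le R^2\) and
\[
|\Lambda(A_f)|\ge mR^{-3} \tag{A.7}
\]
for all \(\omega\) and all \(n^{-C}\)-minimizers. Comparison with the zero network also gives \(\|f\|\le n^{O(1)}\) and \(|w|^2\le n^{O(1)}/\lambda\).

*Pixel readout.* Here \(\Lambda(A_f)=E\,\partial_\omega f(x)\), so (A.7) is the required lower bound. By (A.2) and Bessel's inequality, \(|KA_f|\le\|f\|/\sigma\). The upper bound now follows from Definition 3.3.

*Dense and pooled readouts.* Take \(j=2\) in (A.2), contract with \(e_{\omega'}\otimes e_{\omega''}\), and differentiate at \(u=0\) in the direction \(e_\omega\). This is justified because \(f\) is Lipschitz and almost surely differentiable at \(x\). Since \(K\) fixes \(e_{\omega'}\) and \(e_{\omega''}\),
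\[
\sigma^2\Lambda(A_f)=E\big[\partial_\omega f(x)\,(e_{\omega'}\otimes e_{\omega''})\cdot H_2(\xi)\big].
\]
The Hermite factor has modulus at most \(|\xi|^2+1\). By Lemma 3.2 and \(\lambda\ge e^{-n}\), the Lipschitz constant of \(f\) is \(e^{O(n^2)}\). Splitting the expectation according to whether \(|\xi|\le n^2\) gives
\[
\sigma^2|\Lambda(A_f)|\le(n^4+1)S_f(\omega)+e^{O(n^2)-n^4/8}.
\]
By (A.5) and (A.7), the left side is at least \(n^{-O(1)}\), so the last term is at most half of it. The same two inequalities then give \(S_f(\omega)\ge n^{-O(1)}M_{2L}(\omega)\). ∎

### A.6 Proofs of Propositions 4.4 and 4.5

Here \(x=K\xi\), and \(K\) is an orthogonal projection. For \(v\in\mathcal A_1\), we have by (A.2)
\[
\|v\cdot x\|=|Kv|,\qquad\langle f,v\cdot x\rangle=KA_f\cdot Kv,\qquad A_f=E\nabla f(x).
\]
So \(A_f\cdot x\) is the orthogonal projection of \(f\) onto the linear functions of the central patch.

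*Proof of Proposition 4.4.* The projection of \(y-f\) onto those functions is \(v\cdot x\), where \(v=v_{\rm LS}-A_f\). We have \(|Kv|\le\|y-f\|\le\sqrt2\). By Lemmas A.1 and A.2, and since \(L\ge\log n\), some network computes \(v\cdot x\) at cost at most \(C_0L^3\). Adding it to \(f\) lowers the loss by \(|Kv|^2\). Hence \(|Kv|^2\le C_0\lambda L^3+\delta\), which proves the first claim.

Let \(v^*\in\mathcal A_1\) satisfy \(|Kv^*|=1\) and \(\hat v(0)=M_L(0)\,Kv\cdot Kv^*\) for all \(v\in\mathcal A_1\). Some pixel \(s\) has \(|(Kv^*)_s|\ge1/n\). For \(y=x_s\),
\[
\hat v_{\rm LS}(0)=M_L(0)\,\langle y,v^*\cdot x\rangle=M_L(0)\,(Kv^*)_s .
\]
The second claim now follows from the first. ∎

*Proof of Proposition 4.5.* Let \(\Pi\) be the matrix of the one-dimensional low pass projection, restricted to \(\{-L,\dots,L\}\). On \(\mathcal A_1\), the quadratic form \(|Kv|^2\) has matrix \(\mathrm{Id}-\Pi\otimes\Pi\). Its least eigenvalue \(\mu\) is attained at \(v=u\otimes u\), where \(u\) is a top unit eigenvector of \(\Pi\). By Definition 3.3 and Lemma A.1,
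\[
M_L(0)\le\mu^{-1/2}\le n\,11^{2L}.
\]
Take \(y=\mu^{-1/2}v\cdot x\).

Regard \(u\) as a real polynomial of degree at most \(2L\), and factor it into \(L\) real polynomials \(u_l\) of degree at most two. The Mahler measure \(\mathcal M\) is multiplicative and satisfies \(\mathcal M(P)\le|P|\le2^{\deg P}\mathcal M(P)\). Hence \(\prod_l|u_l|\le4^L\).

The filter \(v\) is the composition of the \(3\times3\) filters \(u_l\otimes u_l\). Absorb the factor \(\mu^{-1/2}\) and rescale these filters to have equal norms. Each then has norm bounded by an absolute constant. Carrying the positive and negative parts of the signal in two channels computes \(y\) exactly, at cost at most \(C_1L\).

If \(\lambda\le1/(4C_1L)\), a minimizer therefore has \(\|y-f\|\le1/2\). It follows that
\[
\tfrac12\le\langle f,y\rangle=\mu^{1/2}\,v\cdot A_f,\qquad|KA_f|\le\|f\|\le\tfrac32 .
\]
By Parseval's identity,
\[
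\sum_{\omega\in\Omega}S_f(\omega)^2\ge|A_f|^2-|KA_f|^2\ge\frac{M_L(0)^2-9}4 .
\]
Finally, every minimizer has \(|w|^2\le1/\lambda\), so the last assertion follows from Lemma 3.2. ∎
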